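\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,hyperref,fullpage}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\e{\epsilon}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\la{\langle}
\def\ra{\rangle}
\def\pr{\noindent{\bf Proof: }}

\begin{document}

\title{Sampling Entropy and Metric Entropy: the Sharp Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Batenkov, Friedland and Yomdin proved that an element of a relatively compact set $Q$ in a Hilbert space can be recovered, with accuracy $\e$ and probability $p$, from $\frac{20}{1-p}H(\e/6,Q)$ random linear measurements, where $H$ is the Kolmogorov entropy. We find the sharp form of this inequality. For every $t>1$ it is enough to take $H(\e/t,Q)/\log_2t$ measurements, up to terms of lower order, and $p$ enters only these terms, logarithmically. Conversely, the infimum of this quantity over $t$ is asymptotically the best bound which follows from a given majorant of the entropy at all scales, even for arbitrary adaptive randomized measurements. For example, $H(\e,Q)\le\e^{-\alpha}$ implies that $(e\alpha\ln2+o(1))\e^{-\alpha}$ measurements suffice, and the constant $e\alpha\ln 2$ is optimal.
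\end{abstract}

\maketitle

\section{Introduction}

We determine how many bits of Kolmogorov entropy one linear measurement is worth. Let $V$ be a real Hilbert space with an orthonormal basis $v_1,v_2,\dots$, and let $V_d$ be the span of $v_1,\dots,v_d$. A measurement of $x\in V$ is the exact value of a scalar product $\la v,x\ra$ with a known $v$. Noisy measurements are treated in Remark \ref{noise}.

For a relatively compact $Q\subset V$, let $M(\e,Q)$ be the least number of closed $\e$-balls whose union contains $Q$, and let $H(\e,Q)=\log_2M(\e,Q)$ be the Kolmogorov entropy. Batenkov, Friedland and Yomdin \cite{BFY} compared it with the following quantity.

\begin{definition}
The sampling entropy $N(\e,p,Q)$ is the least $n$ such that, for all large $d$, the following holds. If $g_1,\dots,g_n$ are independent standard Gaussian vectors in $V_d$, then some measurable function $\hat x$ of the $g_k$ and of $y_k=\la g_k,x\ra$ satisfies $\PP(|x-\hat x|\le\e)\ge p$ for each $x\in Q$.

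The adaptive sampling entropy $N^{ad}(\e,p,Q)\le N(\e,p,Q)$ is defined in the same way, but each measurement vector, as well as $\hat x$, may be any measurable function of a random seed and of the previous answers.
\end{definition}

In \cite{BFY} the measurement vectors form a uniformly random orthonormal system in $V_d$. This is the same information: such a system is the Gram--Schmidt orthogonalization of the $g_k$, and the Gram--Schmidt coefficients are independent of it. The main theorem of \cite{BFY} states, under an assumption on the rate of approximation of $Q$ by the $V_d$, that
\begin{equation}\label{old}
N(\e,p,Q)\le\frac{20}{1-p}\,H\Bigl(\frac\e6,Q\Bigr).
\end{equation}
We show that the right-hand side should be replaced by the following expression.

\begin{definition}
For a function $h:(0,\infty)\to[0,\infty)$ put
$$D_h(\e)=\inf_{t>1}\frac{h(\e/t)}{\log_2t}.$$
For $h=H(\cdot,Q)$ we write $D(\e,Q)$ instead of $D_h(\e)$.
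\end{definition}

\begin{theo}\label{upper}
Let $Q\subset V$ be relatively compact, $\e>0$, $0<p<1$, and $L=\ln\frac4{1-p}$.

\noindent{\rm(a)} For each $t>1$, with $H=H(\e/t,Q)$,
$$N(\e,p,Q)\le\frac{H}{\log_2t}+C(t)\bigl(\sqrt{HL}+L\bigr).$$
{\rm(b)} For each $0<\gamma<1$,
$$N((1+\gamma)\e,p,Q)\le(1+\gamma)D(\e,Q)+C(\gamma)L.$$
The constants depend only on the indicated parameters.
\end{theo}

This is proved in Section \ref{sec.upper}. The bound cannot be attained by every set, since one Gaussian measurement identifies any element of a finite set. However, nothing better follows from upper bounds on the entropy, even if they are given at all scales and adaptive measurements are allowed.

\begin{theo}\label{lower}
For each $0<\gamma<1$ there is $D_0(\gamma)$ with the following property. Let $h\ge0$ satisfy $h(r)/\log_2(1/r)\to\infty$ as $r\to0$, and let $D_h(\e)\ge D_0(\gamma)$. Then the $\e$-ball around $0\in V$ contains a compact set $Q$ such that $H(r,Q)\le h(r)$ for all $r>0$, and
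$$N^{ad}((1-\gamma)\e,\gamma,Q)\ge(1-\gamma)D_h(\e).$$
\end{theo}

The proof occupies Section \ref{sec.lower}. Together the two theorems give, for every fixed $t>1$ and $0<p<1$,
\begin{equation}\label{onescale}
\sup\{N(\e,p,Q):\ H(\e/t,Q)\le H\}\sim\frac H{\log_2t}\qquad(H\to\infty),
\end{equation}
and the same for $N^{ad}$. Thus {\it the asymptotically best coefficient in \eqref{old} is $1/\log_26=0.386\ldots$, whatever $p$ is}, and $6$ may be replaced by any $t>1$. In the worst case, measurements chosen adaptively and with full knowledge of $Q$ do not improve even the leading constant. In Section \ref{sec.ex} we derive \eqref{onescale}, and find the sharp constants for the entropy rates of smooth and analytic classes.

\subsection{Earlier work}

The closest result we know is that of Jalali and Maleki \cite[Theorem 1]{JM}, who select the point of a net which best fits the data. For $M=M(\e/t,Q)\to\infty$ their estimate requires
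$$(1+o(1))\frac{\ln M}{\ln t-\frac12(1-t^{-2})}$$
measurements. So the gain of a factor of order $\ln t$, and an exponentially small probability of failure, were known; see also \cite{JKDP} for a Bayesian version. This bound exceeds \eqref{onescale} for every $t$, by a factor which is unbounded as $t\to1$. For $t$ near $1$ the correct order $\ln M/(t-1)$ is known from statistical aggregation, with unspecified constants (see \cite{Men} and its references). Sharp orders for non-adaptive randomized recovery of $\ell_p$-balls are given in \cite{KW}.

The number $\log_2t$ is the capacity of a Gaussian channel with signal-to-noise ratio $t^2-1$. Capacity was used for non-adaptive lower bounds in \cite{PW,JKDP}, and it gives the exact threshold for Gaussian measurements of sparse binary vectors \cite{RXZ}. What is new here is that this rate is achieved for every set $Q$, and that in general no adaptive method exceeds it.

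The tools are classical. The upper bound combines exponential weights for the logarithmic loss \cite{CL}, Stein's equation \cite{CGS}, and the ``follow the leader'' rule for strongly convex losses \cite{HAK}. The lower bound uses a uniform version of soft covering \cite{Wyn,Cuf}, iterated as in the successive refinement of a Gaussian source \cite{EC}.

\section{Two Gaussian lemmas}\label{sec.lem}

In this section and the next, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors in $\R^d$, and $y_k=\la g_k,x\ra$. The first lemma is a variant of \cite[Theorem 1]{JM}. We need it only for large $t$.

\begin{lemma}\label{nearest}
Let $x_1,\dots,x_M\in\R^d$, $\min_j|x-x_j|\le1$, and $t>1$. Let $\hat x$ be a point $x_j$ minimizing $\sum_{k\le n}(y_k-\la g_k,x_j\ra)^2$. Then $\PP(|x-\hat x|>t)\le M(2/t)^n$.
\end{lemma}

\pr Let $|u|\le1$ and $|v|>t$. Then
$$\E e^{(\la g,u\ra^2-\la g,v\ra^2)/4}=\Bigl[\bigl(1+\tfrac12|v|^2\bigr)\bigl(1-\tfrac12|u|^2\bigr)+\tfrac14\la u,v\ra^2\Bigr]^{-1/2}\le\frac2t .$$
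Hence $\sum_k\la g_k,v\ra^2\le\sum_k\la g_k,u\ra^2$ has probability at most $(2/t)^n$. Take for $u$ the shortest of the vectors $x-x_j$, and sum over those $v=x-x_j$ with $|v|>t$. $\square$

\smallskip

From here to the end of the proof of Proposition \ref{core}, a number $T>1$ is fixed, and $c,C$ denote positive constants depending only on $T$. In particular, they do not depend on $M$ or $d$.

The second lemma is the main step. A mixture of many Gaussians may predict the next measurement well without pointing to any single approximation of $x$. We bound its expected logarithmic loss from below by means of a quadratic polynomial in $x$, which has a scalar Hessian and can be computed from the measurement.

\begin{lemma}\label{stein}
Let $B\subset\R^d$ be a ball around $0$ of radius at most $6T$. Let $z,u_1,\dots,u_M\in B$, let $1\le\sigma\le7T$, and let $(w_j)$ be a probability vector. Put
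$$\Lambda=\Lambda(y,g)=-\ln\sum_jw_je^{-(y-\la g,u_j\ra)^2/2}.$$
There is a polynomial $P(v)=\alpha|v|^2+\la\beta,v\ra+\kappa$, whose coefficients are continuous functions of $y,g,z,\sigma,(u_j),(w_j)$, such that
\begin{equation}\label{s1}
P(z)+\alpha\sigma^2=\ln\sigma+\tfrac12,
\end{equation}
and, for each $x\in B$ and $y=\la g,x\ra$,
\begin{equation}\label{s2}
\E P(x)\le\E\Lambda,\qquad \E e^{Y/C}\le2,\quad\text{where }\ Y=1+\Lambda+|\alpha|+|\beta|+|\kappa|.
\end{equation}
\end{lemma}

\pr For $s\in\R$ put $F(s,g)=\Lambda(\la g,z\ra+\sigma s,g)=-\ln\sum_jw_je^{-\theta_j^2/2}$. Here $\theta_j=\sigma s+\la g,z-u_j\ra$ is linear in $(s,g)$, and its gradient $A_j=(\sigma,z-u_j)$ has length at most $C$. Let $\pi_j$ be the probability vector proportional to $w_je^{-\theta_j^2/2}$. Then
$$\nabla F=\sum_j\pi_j\theta_jA_j,\qquad\nabla^2F=\sum_j\pi_jA_jA_j^\top-{\rm Cov}_\pi(\theta_jA_j).$$
Since $e^{-\theta^2/2}$ decreases in $\theta^2$, we have $\sum\pi_j\theta_j^2\le\sum w_j\theta_j^2$. By Jensen's inequality, $0\le F\le\frac12\sum w_j\theta_j^2$. Therefore
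\begin{equation}\label{hess}
F+\|\nabla^2F\|_{op}\le C\Bigl(1+s^2+\sum_jw_j\la g,z-u_j\ra^2\Bigr).
\end{equation}
This polynomial growth justifies the differentiations and integrations by parts below.

Let $\zeta$ be an auxiliary standard normal variable, $s_\lambda=\lambda s+\sqrt{1-\lambda^2}\,\zeta$, and
$$G(s,g)=\int_0^1\E_\zeta F_s(s_\lambda,g)\,d\lambda ,$$
where the subscript $s$ denotes the derivative in the first argument. Integration by parts in $\zeta$ gives $\frac d{d\lambda}\E_\zeta F(s_\lambda,g)=s\E_\zeta F_s(s_\lambda,g)-\lambda\E_\zeta F_{ss}(s_\lambda,g)$. Integrating in $\lambda$ we get Stein's equation
\begin{equation}\label{steq}
F(s,g)-\E_\zeta F(\zeta,g)=sG(s,g)-G_s(s,g).
\end{equation}
Given $y$ and $g$, put $\xi=(y-\la g,z\ra)/\sigma$, take the partial derivatives $a=G_s(\xi,g)$ and $b=(\nabla_gG)(\xi,g)$, and define
$$P(v)=\ln\sigma+\frac12+a\Bigl(\frac{|v-z|^2}{\sigma^2}-1\Bigr)+\frac{\la b,v-z\ra}\sigma .$$
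Then $\alpha=a/\sigma^2$, and \eqref{s1} holds.

For fixed $g$, the function $s\mapsto\sigma(2\pi)^{-1/2}e^{-F(s,g)}$ is a probability density. The relative entropy of the standard normal law with respect to it is nonnegative, which means that
\begin{equation}\label{gibbs}
\E_\zeta F(\zeta,g)\ge\ln\sigma+\tfrac12 .
\end{equation}
Now let $y=\la g,x\ra$ and $\bar x=(x-z)/\sigma$, so that $\xi=\la g,\bar x\ra$ and $\Lambda=F(\xi,g)$. Integration by parts in $g$ gives $\E[\xi G(\xi,g)]=\E[a|\bar x|^2+\la b,\bar x\ra]$. By \eqref{steq} and \eqref{gibbs},
$$\E\Lambda\ge\ln\sigma+\tfrac12+\E\bigl[a(|\bar x|^2-1)+\la b,\bar x\ra\bigr]=\E P(x).$$
Finally, $|a|$ and $|b|$ are at most $\int_0^1\E_\zeta\|\nabla^2F(s_\lambda,g)\|_{op}\,d\lambda$ taken at $s=\xi$, and $\E_\zeta s_\lambda^2\le1+s^2$. So \eqref{hess} yields
$$Y\le C\Bigl(1+\la g,\bar x\ra^2+\sum_jw_j\la g,z-u_j\ra^2\Bigr).$$
Each scalar product here is a centered normal variable of variance at most $(12T)^2$. The second inequality in \eqref{s2} follows by convexity of the exponential. $\square$

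\section{Entropy meets Sequential Prediction}\label{sec.upper}

Theorem \ref{upper} will be deduced from a finite-dimensional statement.

\begin{proposition}\label{core}
For each $T>1$ there is $C_T$ with the following property. Let $x_1,\dots,x_M\in\R^d$, $1<t\le T$, $L\ge1$, and
\begin{equation}\label{cond}
\Delta:=n\ln t-\ln M\ge C_T(\sqrt{nL}+L).
\end{equation}
Then there is a measurable function $\hat x$ of $(g_k,y_k)_{k\le n}$ such that $\PP(|x-\hat x|\le t)\ge1-4e^{-L}$ for each $x$ with $\min_j|x-x_j|\le1$.
\end{proposition}

The algorithm reads the measurements one at a time. Its first part finds a ball of radius $6t$ containing $x$, and its second part reduces the error to $t$. The weights computed in the first part are passed to the second, so that no measurements are wasted.

\smallskip
\noindent{\bf I. Localization.}
\smallskip

1. Put $R=2t$ and $W_0(j)=1/M$. Compute successively
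\begin{equation}\label{weights}
W_k(j)=W_{k-1}(j)\,e^{-(y_k-\la g_k,x_j\ra)^2/2},\qquad Z_k=\sum_jW_k(j),\qquad w_k(j)=\frac{W_k(j)}{Z_k}.
\end{equation}
Stop at the first $\tau$ with $Z_\tau>2e^LR^{-\tau}$. Notice that $Z_0=1$, so $\tau\ge1$, and that $Z_k$ is non-increasing.

2. Take the first $i$ such that the points $x_j\in B(x_i,2R)$ have total $w_\tau$-weight greater than $\frac12$. If step 1 does not stop before $n$, or if there is no such $i$, abort and return $0$.

3. Move the origin to $x_i$, subtracting the known numbers $\la g_k,x_i\ra$ from the remaining measurements. Let $B=B(0,6t)$, and let $u_j$ be the point of $B$ nearest to $x_j$. For $k>\tau$ continue the recursion \eqref{weights} with $u_j$ in place of $x_j$.

\smallskip
\noindent{\bf II. Reconstruction of $x$.}
\smallskip

Consider the compact convex set
$$\Omega=\{(z,q)\in\R^d\times\R:\ |z|^2+t^2\le q\le37t^2\},$$
and put $\sigma(z,q)=\sqrt{q-|z|^2}$. On $\Omega$ we have $z\in B$ and $t\le\sigma\le7t$. The function $\psi=-\ln\sigma$ satisfies $|\nabla\psi|\le C$ on $\Omega$, and its second derivative in a direction $(\dot z,\dot q)$ is
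\begin{equation}\label{convex}
\frac{|\dot z|^2}{\sigma^2}+\frac{(\dot q-2\la z,\dot z\ra)^2}{2\sigma^4}\ge2c\,(|\dot z|^2+\dot q^2).
\end{equation}
Put $m=n-\tau$ and $\omega_1=(0,t^2)$. For $k=1,\dots,m$, given $\omega_k=(z_k,q_k)\in\Omega$, do the following.

1. Apply Lemma \ref{stein} with $z_k$, $\sigma(\omega_k)$, the points $u_j$ and the weights $w_{\tau+k-1}$ to the pair $(y_{\tau+k},g_{\tau+k})$. Denote the resulting objects by $\Lambda_k,P_k,\alpha_k,\beta_k,\kappa_k,Y_k$.

2. Put $f_k(z,q)=\alpha_kq+\la\beta_k,z\ra+\kappa_k+\psi(z,q)-\frac12$, and let $\omega_{k+1}$ be the unique minimum point of $S_k=f_1+\dots+f_k$ on $\Omega$.

At the end put $\Pi=P_1+\dots+P_m$ and $A=\alpha_1+\dots+\alpha_m$. If $A>0$, return the minimum point $\hat x$ of $\Pi$ on $B$. Otherwise return $0$.

\smallskip
\noindent{\bf Completion of the proof of Proposition \ref{core}.} We show that, outside four events of probability at most $e^{-L}$ each, the following assertions hold.

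\smallskip
a. The algorithm does not abort, $x\in B$, and
$$\sum_{k\le m}\Lambda_k\le m(\ln t+\tfrac12)-\Delta+C(\sqrt{nL}+L).$$

b. $\Pi(x)\le\sum_{k\le m}\Lambda_k+C(\sqrt{nL}+L)$.

\smallskip
c. $\Pi(z)+At^2\ge m(\ln t+\frac12)-C(\sqrt n+L)$ for all $z\in B$.
\smallskip

They imply the proposition. Indeed, if $C_T$ in \eqref{cond} is large enough, they give
$$\Pi(x)<\Pi(z)+At^2\quad\text{for all }z\in B.$$
The choice $z=x$ shows that $A>0$. Since $\hat x$ minimizes $\Pi$ on a convex set containing $x$, we have $\Pi(x)\ge\Pi(\hat x)+A|x-\hat x|^2$. The choice $z=\hat x$ now gives $|x-\hat x|<t$.

\smallskip
{\it Assertion (a).} Put
$$Z_k'=\frac1M\sum_{j:\,|x-x_j|>R}\exp\Bigl(-\frac12\sum_{l\le k}\la g_l,x-x_j\ra^2\Bigr).$$
Since $\E e^{-\la g,v\ra^2/2}=(1+|v|^2)^{-1/2}$, the sequence $R^kZ_k'$ is a nonnegative supermartingale with $Z_0'\le1$. By the maximal inequality, with probability at least $1-e^{-L}$,
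\begin{equation}\label{far}
Z'_k\le e^LR^{-k}\quad\text{for all }k.
\end{equation}
Fix $j_0$ with $|x-x_{j_0}|\le1$. Let $\delta_k=x-u_{j_0}$ if the $k$-th measurement is read in part II, and $\delta_k=x-x_{j_0}$ otherwise. The vector $\delta_k$ is determined by $g_1,\dots,g_{k-1}$. Hence $\la g_k,\delta_k\ra=|\delta_k|\zeta_k$ with independent standard normal $\zeta_k$. By the $\chi^2$ tail bound \cite[Lemma 1]{LM}, with probability at least $1-e^{-L}$,
\begin{equation}\label{chi}
\sum_{k\le n}\zeta_k^2\le n+2\sqrt{nL}+2L.
\end{equation}
Assume \eqref{far} and \eqref{chi}. If $k\le n$ and $|\delta_1|,\dots,|\delta_k|\le1$, then
\begin{equation}\label{true}
-\ln Z_k\le-\ln W_k(j_0)\le\ln M+\tfrac n2+\sqrt{nL}+L.
\end{equation}
If step 1 of part I has not stopped before the time $k\ge1$, then, since $\ln2>\frac12$,
\begin{equation}\label{before}
\ln Z_{k-1}\le\ln(2e^LR^{1-k})\le L+\ln(4t)-k(\ln t+\tfrac12).
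\end{equation}
If it did not stop before $n$, these two estimates for $Z_{n-1}$ would give $\Delta\le\sqrt{nL}+2L+\ln(4t)$, contrary to \eqref{cond}. So $\tau<n$.

By \eqref{far} and the stopping rule, $B(x,R)$ has $w_\tau$-weight greater than $\frac12$. Hence every $x_i\in B(x,R)$ qualifies in step 2, and the algorithm does not abort. The ball $B(x_i,2R)$ which is actually chosen must meet $B(x,R)$, so $x\in B$. Projection onto $B$ does not increase the distance to $x$, and therefore $|\delta_k|\le1$ for all $k\le n$. Finally, by \eqref{weights},
$$\sum_{k\le m}\Lambda_k=\ln Z_\tau-\ln Z_n\le\ln Z_{\tau-1}-\ln Z_n .$$
Applying \eqref{before} with $k=\tau$ and \eqref{true} with $k=n$, we obtain (a).

\smallskip
For (b) and (c) we condition only on the history up to the stopping time $\tau$, assuming that the algorithm has not aborted and that $x\in B$. Then $m\le n$, $B$ and the $u_j$ are fixed, and the remaining $g_k$ are independent standard Gaussian vectors. So \eqref{s2} holds at each step of part II for the conditional expectation $\E_k$ given the past.

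\smallskip
{\it Assertion (b).} The variables $X_k=P_k(x)-\Lambda_k$ satisfy $\E_kX_k\le0$ and $\E_ke^{|X_k|/C}\le2$. Expanding the exponential, we get $\E_ke^{\lambda X_k/C}\le1+2\lambda^2$ for $0\le\lambda\le1$. By Markov's inequality, $\sum X_k\le C(2\lambda n+L/\lambda)$ with probability at least $1-e^{-L}$. Take $\lambda=\min(1,\sqrt{L/n})$.

\smallskip
{\it Assertion (c).} By \eqref{s1} we have $f_k(\omega_k)=0$, and $|\nabla f_k(\omega_k)|\le CY_k$. The point $\omega_k$ minimizes $S_{k-1}$ on $\Omega$, where $S_0=0$. So \eqref{convex} gives, for $\omega\in\Omega$ and $\rho=|\omega-\omega_k|$,
$$S_k(\omega)\ge\min_\Omega S_{k-1}+ck\rho^2-CY_k\rho .$$
Since $\rho\le{\rm diam}\,\Omega\le C$, we have
$$CY_k\rho-ck\rho^2\le C'\min(Y_k^2/k,\,Y_k)\le C'Y_k/\sqrt k .$$
Thus $\min_\Omega S_m\ge-C'\sum_{k\le m}Y_k/\sqrt k$. By \eqref{s2} and Jensen's inequality, $\E_ke^{Y_k/(C\sqrt k)}\le2^{1/\sqrt k}$. Hence $\sum Y_k/\sqrt k\le C(2\sqrt n+L)$ with probability at least $1-e^{-L}$. It remains to notice that for $z\in B$ the point $(z,|z|^2+t^2)$ lies in $\Omega$, and that the value of $S_m$ there is $\Pi(z)+At^2-m(\ln t+\frac12)$. $\square$

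\smallskip
\noindent{\bf Proof of Theorem \ref{upper}.} Let $r>0$, $t>1$ and $M=M(r,Q)$. We claim that $N(tr,p,Q)\le n$ under either of the conditions
\begin{align}
&t\le T\quad\text{and}\quad n\ln t>\ln M+C_T(\sqrt{nL}+L),\label{c1}\\
&n\ln(t/2)>\ln M+L.\label{c2}
\end{align}
Indeed, the condition persists for some $t'\in(1,t)$. As $Q$ is relatively compact, for all large $d$ the orthogonal projection $\pi_d$ onto $V_d$ moves each point of $Q$ by at most $(t-t')r$. The measurements of $x$ and of $\pi_dx$ coincide. Apply Proposition \ref{core} or Lemma \ref{nearest}, with $t'$, to $\pi_dx/r$ and to the points $\pi_dx_j/r$, where $x_j$ are the centers of a minimal $r$-cover of $Q$. With probability at least $1-4e^{-L}=p$ the total error is at most $t'r+(t-t')r=tr$.

For (a) take $r=\e/t$ and $T=t$. Condition \eqref{c1} holds as soon as
$$\sqrt n>\sqrt{\frac{\ln M+C_TL}{\ln t}}+\frac{C_T\sqrt L}{\ln t},$$
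and squaring gives the required bound.

For (b) let $s>1$, $r=\e/s$, $t=(1+\gamma)s$ and $T=2^{1+1/\gamma}$. If $t>T$, then $\ln(t/2)\ge\frac{\ln t}{1+\gamma}$, and we use \eqref{c2}. If $t\le T$, we use \eqref{c1} and the inequality $C_T\sqrt{nL}\le\frac\gamma{1+\gamma}n\ln t+C(\gamma)L$, valid because $t\ge1+\gamma$. In both cases
$$N((1+\gamma)\e,p,Q)\le(1+\gamma)\frac{H(\e/s,Q)}{\log_2s}+C(\gamma)L .$$
Taking the infimum over $s$ completes the proof. $\square$

\begin{rem}\label{noise}
Suppose that $y_k=\la g_k,x\ra+\nu\zeta_k$, with independent standard normal $\zeta_k$ and known $\nu$. These are exact measurements of $(x,\nu)\in\R^{d+1}$ by the vectors $(g_k,\zeta_k)$. Run the algorithm with the points $(x_j,0)$. By induction, all the $u_j,z_k,\beta_k$ lie in $\R^d$, and so does $\hat x$. In particular the unknown $\zeta_k$ are never used. Consequently, for each $0<r<\e$, Theorem \ref{upper}(a) holds for noisy measurements with $H=H(r,Q)$ and $t^2=(\e^2+\nu^2)/(r^2+\nu^2)$.
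\end{rem}

\section{Sets of small entropy which look Gaussian}\label{sec.lower}

We now prove Theorem \ref{lower}. We construct a random vector which mostly lies in a set of small entropy, but which no $n$ adaptive measurements can distinguish from a Gaussian vector of dimension $d=n^2$. Let $\varphi_s$ denote the density of the normal law $\mathcal N(0,s^2I_n)$.

We use the Vapnik--Chervonenkis inequality for relative deviations (\cite{AST}; see also \cite[Theorem 5.1]{BBL}), combined with Sauer's lemma. If $\mu_J$ is the empirical measure of $J$ independent samples from $\mu$, and $\mathcal S$ is a class of sets of VC dimension at most $k$, then
\begin{equation}\label{VC}
\PP\bigl(\exists S\in\mathcal S:\ \mu(S)-\mu_J(S)>\theta\sqrt{\mu(S)}\bigr)\le4(2J+1)^ke^{-J\theta^2/4}.
\end{equation}
Our $\mathcal S$ consists of the positivity sets of polynomials of degree at most two on $\R^d$. Its VC dimension is at most $\binom{d+2}2\le n^4$ for $n\ge2$.

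\begin{lemma}\label{soft}
Fix $0<\eta<1$ and $a_*>1$. Let $n\ge n_0(\eta,a_*)$, $d=n^2$, $a\ge a_*$, and
$$J=\lfloor a^{(1+4\eta)n}\rfloor,\qquad\delta(a)=\frac1{n\eta^2\ln^2a}.$$
There is a function $\rho_a\ge0$ on $\R^n$ with $\int\rho_a\varphi_1\le2\delta(a)$ such that the following holds. With probability at least $1-\delta(a)$, independent points $c_1,\dots,c_J$ with the law $\mu=\mathcal N(0,(1-a^{-2})I_d)$ satisfy
\begin{equation}\label{softeq}
\frac1J\sum_j\varphi_{1/a}(y-Ac_j)\ge(1-\rho_a(y))\varphi_1(y)
\end{equation}
simultaneously for all $y\in\R^n$ and all $n\times d$ matrices $A$ with orthonormal rows.
\end{lemma}

\pr For each such $A$, the vector $U=Ac_1$ has the law $\mathcal N(0,(1-a^{-2})I_n)$. Put
$$\ell(y,u)=\frac{\varphi_{1/a}(y-u)}{\varphi_1(y)},\qquad b=a^{(1+\eta)n},\qquad\bar\ell=\min(\ell,b),\qquad f(y)=\E\bar\ell(y,U).$$
The function $f$ does not depend on $A$, and $f\le\E\ell(y,U)=1$. If $\zeta$ is an independent standard Gaussian vector in $\R^n$, then
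$$\int(1-f)\varphi_1\le\int\E\bigl[\varphi_{1/a}(y-U)\mathbf 1_{\ell(y,U)>b}\bigr]dy=\PP\bigl(\ell(U+\zeta/a,U)>b\bigr).$$
The variable $\ln\ell(U+\zeta/a,U)=n\ln a+\frac12(|U+\zeta/a|^2-|\zeta|^2)$ has mean $n\ln a$ and variance $n(1-a^{-2})$. By Chebyshev's inequality the last probability is at most $\delta(a)$.

Put $w=a^{\eta n}$, and notice that $1/w\le1/\ln^2w\le\delta(a)$. Apply \eqref{VC} with $\theta^2=a^{-(1+3\eta)n}$. We have $J\theta^2\ge w/2$, while $n$ and $\ln(2J+1)$ are at most $C(\eta,a_*)\ln w$. So the exceptional probability is at most $4\exp(C\ln^5w-w/8)$. This is less than $1/w$ for large $n$, uniformly in $a\ge a_*$.

The sets $S_s=\{c:\bar\ell(y,Ac)>s\}$, $0<s<b$, belong to $\mathcal S$. Outside the exceptional event we therefore have, for all $y$ and $A$,
$$f(y)-\frac1J\sum_j\bar\ell(y,Ac_j)\le\theta\int_0^b\sqrt{\mu(S_s)}\,ds\le\theta\sqrt{bf(y)}\le\frac1w .$$
It remains to put $\rho_a=1-f+1/w$. $\square$

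\smallskip
\noindent{\bf Proof of Theorem \ref{lower}.} By scaling we may assume that $\e=1$. Put $D=D_h(1)$, so that $h(r)\ge D\log_2(1/r)$ for $r<1$. For $0<\eta<1$ define
$$K=(1+\eta)^2(1+4\eta),\qquad r_l=\exp(-\eta(1+\eta)^l)\quad(l\ge-1),\qquad a_l=\frac{r_{l-1}}{r_l}\quad(l\ge0).$$
Then $\ln a_l=\eta^2(1+\eta)^{l-1}$, so $\sum_l1/\ln^2a_l<\infty$. Fix $\eta=\eta(\gamma)$ so small that
$$K<\frac1{1-\gamma},\qquad r_1^2-\eta>(1-\gamma)^2 .$$
Below, $C$ depends only on $\gamma$. Put $n=\lfloor D/K\rfloor$ and $d=n^2$, and identify $V_d$ with $\R^d$. If $D_0$ is large, then $n$ is large and $n\ge(1-\gamma)D$. We shall show that $n-1$ measurements do not suffice. By the growth assumption on $h$, there is $m\ge1$ such that $h(r)\ge d\log_2(3/r)$ for $r<r_{m-1}$. None of the estimates below depends on $m$.

\smallskip
1. {\it Construction of $Q$.} For $l=1,\dots,m$ draw, independently, a list of points as in Lemma \ref{soft} with $a=a_l$ and $a_*=a_1$. Let $c^{(l)}$ be a uniformly chosen entry of the $l$-th list, and let $g$ be a standard Gaussian vector in $\R^d$, all these choices being independent. Put
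$$s_0=0,\qquad s_l=s_{l-1}+r_{l-1}c^{(l)},\qquad X_l=s_l+r_lg,\qquad X=X_m .$$
Let $\Sigma_l$ be the set of possible values of $s_l/\sqrt d$ for the given lists, and let
$$Q=\{x\in\R^d:\ |x|\ge r_1,\ \ {\rm dist}(x,\Sigma_l)\le r_{l-1}\ \text{ for }l=0,\dots,m\}.$$
This is a compact subset of the ball $B(0,r_{-1})$, and $r_{-1}<1$.

If we average also over the lists, $X-s_l$ has the law $\mathcal N(0,r_l^2I_d)$, because the variances $r_{i-1}^2(1-a_i^{-2})=r_{i-1}^2-r_i^2$ telescope. By Chebyshev's inequality, the averaged probability that $X/\sqrt d\notin Q$ is at most
$$\frac2{d(1-a_1^{-2})^2}+\sum_{l\ge0}\frac2{d(a_l^2-1)^2}\le\frac Cd .$$
Moreover, $\sum_l\delta(a_l)\le C/n$. By Markov's inequality and Lemma \ref{soft}, for large $n$ we can fix the lists so that each of them satisfies \eqref{softeq}, and
\begin{equation}\label{half}
\PP(X/\sqrt d\in Q)\ge\tfrac12 .
\end{equation}

2. {\it The entropy of $Q$.} For $r\ge r_{-1}$ we have $H(r,Q)=0$. If $r_{l-1}\le r<r_{l-2}$ with $1\le l\le m$, then
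$$M(r,Q)\le|\Sigma_l|\le r_l^{-(1+4\eta)n}=r_{l-2}^{-Kn}\le r^{-D}.$$
For $r<r_{m-1}$ we use the volume bound $M(r,Q)\le(3/r)^d$. In all cases $H(r,Q)\le h(r)$.

\smallskip
3. {\it Adaptive measurements of $X$.} By a strategy we mean a measurable family $A(y)$, $y\in\R^n$, of $n\times d$ matrices with orthonormal rows, in which the $k$-th row depends only on $y_1,\dots,y_{k-1}$. The answer to an input $v\in\R^d$ is the unique $y$ with $y=A(y)v$.

For fixed $v$, the map $y\mapsto y-A(y)v$ shifts each coordinate by a function of the preceding ones. So it is a bijection which preserves Lebesgue measure. If the input is $v+rg$, then $y-A(y)v=rA(y)g$. This vector has the law $\mathcal N(0,r^2I_n)$, since, given the preceding answers, the component of $g$ orthogonal to the preceding rows is still standard Gaussian. Therefore the answer to $X_l$ has the density
$$p_l(y)=\E\,\varphi_{r_l}(y-A(y)s_l).$$
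Fix $y$ and $s_{l-1}$, and apply \eqref{softeq} to the matrix $A(y)$ and the point $y'=(y-A(y)s_{l-1})/r_{l-1}$. This is where the uniformity in Lemma \ref{soft} is needed. Averaging over $s_{l-1}$, we get
$$p_{l-1}(y)-p_l(y)\le\E\bigl[r_{l-1}^{-n}\rho_{a_l}(y')\varphi_1(y')\bigr].$$
The right-hand side is nonnegative, and its integral over $y$ is at most $2\delta(a_l)$. Summing over $l$, we see that the total variation distance between $p_m$ and $p_0=\varphi_{r_0}$ is at most $C/n$. Hence, for every strategy, the answer $y$ to $X$ satisfies
\begin{equation}\label{small}
\PP(|y|^2>\eta d)\le\frac n{\eta d}+\frac Cn\le\frac{C'}n .
\end{equation}

4. {\it Failure of reconstruction.} Consider an adaptive algorithm with $n-1$ measurements, fix its seed, and give it the input $x=X/\sqrt d$. We may project its measurement vectors and its output $\hat x$ onto $\R^d$. Append $\hat x$ as the $n$-th measurement vector. Orthonormalize these vectors successively, replacing a dependent one by the first basis vector outside the current span. The original answers can be computed from the new ones, so we obtain a strategy, applied to $X$, whose row space contains $\hat x$. Consequently
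$$|x-\hat x|^2\ge|x|^2-|y|^2/d .$$
If $x\in Q$ and $|x-\hat x|\le1-\gamma$, this forces $|y|^2>\eta d$, by the choice of $\eta$. If the algorithm succeeded with probability at least $\gamma$ at each point of $Q$, then averaging over the seed, together with \eqref{half} and \eqref{small}, would give $\gamma/2\le C'/n$. This is false for large $n$. Thus $N^{ad}(1-\gamma,\gamma,Q)\ge n\ge(1-\gamma)D$. $\square$

\section{Main Examples}\label{sec.ex}

\subsection{Entropy known at one scale}

Let us verify \eqref{onescale}. The upper bound is Theorem \ref{upper}(a). For the lower bound take $0<\gamma\le p$, and put $\e'=\e/(1-\gamma)$ and $D=H/\log_2\frac t{1-\gamma}$. Let $h(r)=D\max(0,\log_2(\e'/r))$ for $r\ge\e/t$, and add $1/r$ to this expression for $r<\e/t$. Then $h(\e/t)=H$ and $D_h(\e')=D$. For large $H$, Theorem \ref{lower} gives a set $Q$ with $H(\e/t,Q)\le H$ and $N^{ad}(\e,p,Q)\ge(1-\gamma)D$. Now let $\gamma\to0$.

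\subsection{Power and logarithmic growth}

For the classical rates of growth, a single set is extremal at all small scales.

\begin{theo}\label{rates}
Let $K,\alpha>0$, $\beta>1$, $0<p<1$, and let $\e\to0$.

\noindent{\rm(a)} If $H(\e,Q)\le(K+o(1))\e^{-\alpha}$, then
$$N(\e,p,Q)\le(e\alpha K\ln2+o(1))\,\e^{-\alpha}.$$
{\rm(b)} If $H(\e,Q)\le(K+o(1))\log_2^\beta\frac1\e$, then
$$N(\e,p,Q)\le\Bigl(\frac{\beta^\beta}{(\beta-1)^{\beta-1}}K+o(1)\Bigr)\log_2^{\beta-1}\frac1\e .$$
In each case there is a compact $Q$ satisfying the hypothesis for which the conclusion is an equality, both for $N$ and for $N^{ad}$, and for every $p$.
\end{theo}

\pr Let $h(r)=Kr^{-\alpha}$ in case (a), and $h(r)=K\max(0,\log_2\frac1r)^\beta$ in case (b). The infimum defining $D_h(\e)$ is attained at $t=e^{1/\alpha}$ and at $t=\e^{-1/(\beta-1)}$, respectively, and equals the stated main term. Using these $t$, we get $D(\e,Q)\le(1+o(1))D_h(\e)$. The upper bounds follow from Theorem \ref{upper}(b), since $\gamma$ is arbitrary.

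For large integers $i$, let $Q_i\subset B(0,1/i)$ be given by Theorem \ref{lower} with $\e=1/i$ and $\gamma=\gamma_i$. Here $\gamma_i\to0$ so slowly that $D_h(1/i)\ge D_0(\gamma_i)$. The set $Q=\{0\}\cup\bigcup_iQ_i$ is compact. It satisfies the hypothesis, because $M(r,Q)\le1+r^{-1}2^{h(r)}$. Fix $0<\gamma\le p$ and put $i=\lfloor(1-\gamma)/\e\rfloor$. For small $\e$ we have $\gamma_i\le\gamma$, and hence
$$N^{ad}(\e,p,Q)\ge N^{ad}\bigl((1-\gamma_i)/i,\gamma_i,Q_i\bigr)\ge(1-\gamma)D_h(1/i).$$
Let $\e\to0$, and then $\gamma\to0$. $\square$

\subsection{Piecewise smooth and piecewise analytic functions}

The entropy of these classes in $L^2$ is estimated in \cite[Section 4]{BFY}. Smooth and piecewise smooth classes fall under case (a); for $C^k$-functions of $s$ variables, $\alpha=s/k$. Here the factor $20\cdot6^\alpha/(1-p)$, which comes from \eqref{old}, is replaced by $e\alpha\ln2$.

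Univariate piecewise analytic functions fall under case (b) with $\beta=2$. So $(4K+o(1))\log_2\frac1\e$ random measurements suffice for them. The bound of \cite{BFY} has order $\log^2\frac1\e$, and it is asked there whether the order $\log\frac1\e$ can be reached. This order can already be deduced from \cite{JM}, since here the optimal $t$ tends to infinity. Theorem \ref{rates} adds that no constant smaller than $4K$ follows from the entropy bound alone.

\section{Some questions and comments}

1. We have not computed $C(t)$, and we make no claim that the remainder in Theorem \ref{upper}(a) is optimal. What is the second term in \eqref{onescale}? The analogy with channel coding suggests a multiple of $\Phi^{-1}(p)\sqrt H$, where $\Phi$ is the normal distribution function.

\smallskip
2. The extremal sets of Section \ref{sec.lower} are not convex. What is the best constant in Theorem \ref{rates}(a) for convex $Q$?

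\smallskip
3. Lemma \ref{stein} relies on Gaussian integration by parts. For which other distributions of the measurement vectors does the coefficient $1/\log_2t$ remain valid?

\end{document}
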